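\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{\bf A Short Proof of Overfitting Reduction\\ in Convex Regression, with a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Convex regression fits a convex function to data by least squares, and it tends to overfit near the boundary of the domain. The main theorem of Liao, Dai, Lim, and Kuosmanen (2024) says that a hard bound on the subgradients cures this: almost surely and uniformly over the closed domain, (i) the estimator converges to the true function, and (ii) its subgradients converge to the true gradient. We prove (i) at full strength from one elementary inequality and the ordinary strong law of large numbers. The proof averages the errors over the cells of a fixed grid. It needs no preliminary bound on the estimator, no covering or compactness of a function class, and no uniform law of large numbers. Statement (ii) cannot be proved as written: we show that it is false in every dimension, even when the true function is zero. We prove it on compact subsets of the interior and, for continuously differentiable functions, determine exactly when it holds on the whole domain for all least squares solutions.
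\end{abstract}

\noindent{\it Keywords:} Convex regression, Overfitting, Uniform consistency, Lipschitz regularization, Weight restriction

\section{Introduction}

Convex regression (CR) estimates a function from noisy observations using only the knowledge that it is convex \citep{hildreth}. The CR estimator is consistent in the interior of the domain \citep{seijo,limglynn}, but at the boundary it can be inconsistent and arbitrarily steep \citep{ghosal}. A natural remedy is to confine the fitted subgradients to a bounded set. \citet{liao} study two such estimators: augmented Lipschitz convex regression (ALCR), where the set is a ball, and weight-restricted convex regression (WRCR), where it is a box. Their main result, stated as Theorem 3 for ALCR and repeated as Theorem 4 for WRCR, asserts strong uniform consistency of (i) the fitted function and (ii) its subgradients, boundary included.

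Their proof of (i) has thirteen steps. Most of them serve to bound the estimator, so that the entropy theorem of \citet{bronshtein} provides a finite net of functions over which the noise can be controlled. One can shorten this along the classical lines of \citet{jennrich}, with the Arzel\`a--Ascoli theorem in place of the entropy bound. Three tasks still remain: placing the estimator in a bounded class, showing that the class is totally bounded, and deducing a law of large numbers that is uniform over the class.

Several related results are available. \citet{bgt} proved almost sure uniform convergence of least squares under a Lipschitz constraint alone, and \citet{peng} gives sup-norm rates for that problem by local perturbations. For convex fits with bounded slopes, \citet{mazumder} derive rates from metric entropy, and \citet{wang26} finds the sharp worst-case risk under Gaussian errors. \citet[Appendix C]{senapati} convert a mean square bound into a uniform one for a bounded and penalized variant, with uniform design and sub-Gaussian errors. Rates call for heavier tools and stronger assumptions than consistency does. Our aim is to prove the consistency theorem with as little as possible.

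This paper makes two contributions.

\textit{A short proof of uniform consistency}: We remove all three tasks above. Cut the domain into cells on each of which the estimation error varies by at most $\delta$. Let $g_i$ be the estimation error at the $i$th design point, $\varepsilon_i$ the noise there, and $\bar\varepsilon_i$ the average noise in its cell. One line of algebra gives
\begin{equation}\label{key}
\frac1n\sum_{i=1}^n g_i^2\;\le\;\frac{4\delta}{n}\sum_{i=1}^n|\varepsilon_i|+4\max_{i\le n}\bar\varepsilon_i^{\,2}.
\end{equation}
The right-hand side involves finitely many sample means and does not involve the estimator, so the ordinary strong law applies. The complete proof is Appendix \ref{app:main}. Its starting inequality and its final passage to the supremum are standard, and correspond to Steps 1 and 13 of \citet{liao}; inequality \eqref{key} replaces the steps between them. Splitting off a low-dimensional projection of the noise is a known device in the analysis of trend filtering and the Lasso \citep{wang16,dalalyan}. Cell averages also appear in \citet[Section 2.3]{wang26}, where they define a different estimator.

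\textit{A correction for the subgradients}: Statement (ii) is false, and we prove a corrected version in its place. A positive residual at the design point nearest a corner pushes the fitted slope to the edge of the permitted set, however large the sample. Uniform convergence of the subgradients does hold away from the boundary. It also holds on the whole domain when the permitted set equals the range of the true gradient, and we show that this condition is sharp.

Section \ref{sec:pre} defines the estimators. Section \ref{sec:over} lists the assumptions and describes the overfitting that survives a hard bound. Sections \ref{sec:alcr} and \ref{sec:wrcr} state the consistency theorems for ALCR and WRCR, and Section \ref{sec:con} concludes. The proofs are in the Appendix. Theorems 1 and 2 of \citet{liao}, on the unconstrained estimator, are neither used nor treated here.

\section{Preliminaries}\label{sec:pre}

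\subsection{Convex regression}

We observe
\[
y_i=f_0(x_i)+\varepsilon_i,\qquad i=1,\dots,n,
\]
where the design points $x_i$ lie in $\Omega=[0,1]^d$ and $f_0:\Omega\to\R$ is unknown. CR chooses values $\theta_i\in\R$ and slopes $\beta_i\in\R^d$ by solving
\begin{equation}\label{cr}
\min\ \frac1n\sum_{i=1}^n(y_i-\theta_i)^2
\quad\text{s.t.}\quad
\theta_j\ge\theta_i+\beta_i^T(x_j-x_i),\quad i,j=1,\dots,n.
\end{equation}

\subsection{Overfitting reduction}

Fix a nonempty compact convex set $C\subset\R^d$, let $L=\max_{\beta\in C}\|\beta\|$, and add the constraints
\begin{equation}\label{bound}
\beta_i\in C,\qquad i=1,\dots,n.
\end{equation}
A \emph{solution} will always mean a minimizer $(\hat\theta_i,\hat\beta_i)_{i\le n}$ of \eqref{cr}--\eqref{bound}. Solutions exist because the feasible set is nonempty and closed, $C$ is compact, and the objective is coercive in $\theta$. Strict convexity makes the values $\hat\theta_i$ unique, while the slopes need not be. Each solution gives an estimator
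\[
\hat f_n(x)=\max_{i\le n}\{\hat\theta_i+\hat\beta_i^T(x-x_i)\},\qquad x\in\Omega.
\]
This is a maximum of $L$-Lipschitz functions, so it is $L$-Lipschitz. The constraints in \eqref{cr} give $\hat f_n(x_i)=\hat\theta_i$.

\subsection{Notations}

The norm is Euclidean, $\mathbf 1=(1,\dots,1)^T$, and vectors are compared componentwise. For convex $f:\Omega\to\R$, the set of subgradients at $x$ is
\[
\partial f(x)=\{\beta\in\R^d: f(z)\ge f(x)+\beta^T(z-x)\text{ for all }z\in\Omega\}.
\]
In particular, $\hat\beta_i\in\partial\hat f_n(x_i)$. For differentiable $f_0$ and $S\subset\Omega$, we measure the subgradient error by
\[
D_n(S)=\sup_{x\in S}\ \sup_{\beta\in\partial\hat f_n(x)\cap C}\|\beta-\nabla f_0(x)\|.
\]
At an interior point, $\partial\hat f_n(x)$ is the convex hull of the active slopes, so intersecting with $C$ changes nothing. At a boundary point, any outward normal can be added to a subgradient, and without the intersection the supremum would be infinite.

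\section{The overfitting problem}\label{sec:over}

We use the following assumptions of \citet{liao}, with their labels. Their A3(ii) and A4 are not needed.

\begin{itemize}
\item[]\textbf{A1.} The points $x_1,x_2,\dots$ are i.i.d.\ and have a density on $\Omega$.
\item[]\textbf{A2.} Conditionally on the design, the errors are i.i.d.\ with mean zero and variance $\sigma^2\in(0,\infty)$.
\item[]\textbf{A3(i).} Every Borel subset of $\Omega$ with nonempty interior contains $x_1$ with positive probability.
\item[]\textbf{A5.} The function $f_0$ is convex.
\item[]\textbf{A6.} The function $f_0$ is differentiable at every point of $\Omega$.
\end{itemize}
Their A7 and A8 say that $f_0$ obeys the bound imposed on the estimator. We state this for a general $C$.
\begin{itemize}
\item[]\textbf{A($C$).} At every point of $\Omega$, $f_0$ has a subgradient in $C$.
\end{itemize}
The original wording asks that \emph{all} subgradients lie in $C$. Because of the outward normals, no Lipschitz convex function meets this literally at the boundary. The original proof uses the assumption to mean that $f_0$ is Lipschitz on $\Omega$ and that its subgradients at interior points lie in $C$. This implies A($C$) by taking limits, so nothing is lost. Under A($C$), $f_0$ is $L$-Lipschitz, and its values and subgradients at the $x_i$ supply a feasible point of \eqref{cr}--\eqref{bound}.

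The next two theorems show that the fitted slopes can still overfit. Theorem \ref{thm:every} applies to every solution when the bound is slack at a corner. Theorem \ref{thm:some} produces one bad solution whenever $C$ contains a slope that $f_0$ does not approach.

\begin{theorem}\label{thm:every}
Assume A1, A2, A3(i), A5, A6, and A($C$). Suppose that, for some $\rho>0$ and all $x\in\Omega$ near $0$, the ball of radius $\rho$ around $\nabla f_0(x)$ lies in $C$. Then almost surely there are infinitely many $n$ for which every solution satisfies
\[
\max_{i\le n}\|\hat\beta_i-\nabla f_0(x_i)\|\ge\rho.
\]
\end{theorem}

\begin{theorem}\label{thm:some}
Assume A6, and suppose that some $\beta\in C$ has distance $\rho>0$ from $\nabla f_0(\Omega)$. Then every data set admits a solution with $\max_{i\le n}\|\hat\beta_i-\nabla f_0(x_i)\|\ge\rho$.
\end{theorem}

\begin{remark}\label{rem:false}
Take $f_0=0$, uniform design, and standard normal errors, and let $C$ be the unit ball or $[-1,1]^d$. Theorem \ref{thm:every} applies with $\rho=1$. This refutes Theorems 3(ii) and 4(ii) of \citet{liao} for every $d$ and every rule for selecting a solution. The $x_i$ are almost surely interior points, so the failure does not depend on how subgradients are defined at the boundary. The original argument uses difference quotients on both sides of a limit point, and at the boundary one of these leaves $\Omega$.
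\end{remark}

\section{Augmented Lipschitz convex regression}\label{sec:alcr}

Given a reference vector $b_0$ and a radius $L_0>0$, the ALCR estimator is $\hat f_n$ with
\[
C=C_A=\{\beta:\|\beta-b_0\|\le L_0\}.
\]
We write \textbf{A7} for A($C_A$). Part (i) below is the whole of Theorem 3(i) of \citet{liao}, and part (ii) corrects their Theorem 3(ii).

\begin{theorem}\label{thm:alcr}
Let $C=C_A$, and assume A1, A2, A3(i), A5, and A7. With probability one, the following hold for every choice of solutions.
\begin{itemize}
\item[(i)] $\sup_{x\in\Omega}|\hat f_n(x)-f_0(x)|\to0$ as $n\to\infty$.
\item[(ii)] If A6 holds, then $D_n(S)\to0$ for every compact $S\subset(0,1)^d$. If in addition $\nabla f_0(\Omega)=C_A$, then $D_n(\Omega)\to0$.
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:sharp}
Suppose that $\nabla f_0$ is continuous on $\Omega$. Then $\nabla f_0(\Omega)$ is a compact subset of $C$, and Theorem \ref{thm:some} applies whenever it is a proper subset. Hence, almost surely, $D_n(\Omega)\to0$ for every choice of solutions if and only if $\nabla f_0(\Omega)=C$.
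\end{remark}

\begin{remark}\label{rem:mean}
Under A6, the slopes are always consistent in mean square:
\[
\frac1n\sum_{i=1}^n\|\hat\beta_i-\nabla f_0(x_i)\|^2\to0\quad\text{a.s.}
\]
Indeed, this average is at most $D_n(S)^2$ plus $4L^2$ times the fraction of design points outside $S$. Take $S=[1/m,1-1/m]^d$, and let first $n$ and then $m$ tend to infinity.
\end{remark}

\section{Weight-restricted convex regression}\label{sec:wrcr}

Given $l_0\le u_0$ in $\R^d$, the WRCR estimator is $\hat f_n$ with
\[
C=C_B=\{\beta:l_0\le\beta\le u_0\}.
\]
We write \textbf{A8} for A($C_B$).

\begin{theorem}\label{thm:wrcr}
Let $C=C_B$, and assume A1, A2, A3(i), A5, and A8. With probability one, the following hold for every choice of solutions.
\begin{itemize}
\item[(i)] $\sup_{x\in\Omega}|\hat f_n(x)-f_0(x)|\to0$ as $n\to\infty$.
\item[(ii)] If A6 holds, then $D_n(S)\to0$ for every compact $S\subset(0,1)^d$. If in addition $\nabla f_0(\Omega)=C_B$, then $D_n(\Omega)\to0$.
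\end{itemize}
\end{theorem}

\begin{remark}
Remarks \ref{rem:sharp} and \ref{rem:mean} apply here too. For example, let $f_0(x)=\|x\|^2/2$. With $C_B=[0,1]^d$, the subgradients converge uniformly on $\Omega$. With $C_B=[-\rho,1+\rho]^d$ for any $\rho>0$, Theorem \ref{thm:every} shows that they do not.
\end{remark}

\section{Conclusions}\label{sec:con}

A hard bound on the subgradients makes convex regression uniformly consistent for a simple reason. The estimation error is nearly constant on small cells, and the noise averages to zero in each cell. The same bound does not in general make the subgradients consistent up to the boundary. Marginal costs read off at extreme observations should therefore be treated with care, since they may reflect the chosen bound more than the data. It would be useful to know the width of the boundary layer in which this happens.

\appendix
\section*{Appendix}
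\section{Proofs}

Lemma \ref{lem:values} is part (i) of Theorems \ref{thm:alcr} and \ref{thm:wrcr} for a general $C$, and its proof uses nothing else in this appendix. Lemma \ref{lem:slopes} gives part (ii).

\begin{lemma}\label{lem:values}
Assume A1, A2, A3(i), A5, and A($C$). With probability one, $\sup_\Omega|\hat f_n-f_0|\to0$ for every choice of solutions.
\end{lemma}

\begin{lemma}\label{lem:slopes}
Assume A5, A6, and A($C$). Suppose either that $S$ is a compact subset of $(0,1)^d$, or that $S=\Omega$ and $\nabla f_0(\Omega)=C$. If $\sup_\Omega|\hat f_n-f_0|\to0$, then $D_n(S)\to0$.
\end{lemma}

\subsection{Proof of Lemma \ref{lem:values}}\label{app:main}

\begin{proof}
Write $g=\hat f_n-f_0$ and $g_i=g(x_i)$, and fix $\delta>0$. Since $g$ is $2L$-Lipschitz, we can partition $\Omega$ into finitely many cubic cells, not depending on $n$ or the data, on each of which $g$ varies by at most $\delta$. Let $\bar\varepsilon_i$ and $\bar g_i$ be the averages of $\varepsilon_j$ and $g_j$ over those $j\le n$ for which $x_j$ lies in the cell of $x_i$. Then $|g_i-\bar g_i|\le\delta$, and summing cell by cell shows that $\sum_i\varepsilon_i\bar g_i=\sum_i\bar\varepsilon_ig_i$.

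Because $f_0$ is feasible, $\sum_i(\varepsilon_i-g_i)^2\le\sum_i\varepsilon_i^2$. Using $2ab\le2a^2+b^2/2$, we get
\[
\sum_i g_i^2\le2\sum_i\varepsilon_ig_i
=2\sum_i\varepsilon_i(g_i-\bar g_i)+2\sum_i\bar\varepsilon_ig_i
\le2\delta\sum_i|\varepsilon_i|+2\sum_i\bar\varepsilon_i^{\,2}+\frac12\sum_ig_i^2,
\]
which gives \eqref{key}.

Let $N_Q$ be the number of $x_1,\dots,x_n$ in the cell $Q$. By A1, A3(i), and the strong law, $N_Q/n$ has a positive limit a.s. By A2 and the strong law, applied conditionally on the design, the average error in each cell tends to $0$, and $n^{-1}\sum_i|\varepsilon_i|$ has a limit at most $\sigma$. Work on the event of probability one where these limits hold for all $\delta\in\{1,\frac12,\frac13,\dots\}$; it does not depend on the solutions chosen. By \eqref{key}, $\limsup_n n^{-1}\sum_ig_i^2\le4\delta\sigma$ for each such $\delta$, so $n^{-1}\sum_ig_i^2\to0$. Hence, for each cell $Q$,
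\[
\sup_Q|g|\le\delta+\min_{i\le n:\,x_i\in Q}|g_i|\le\delta+\Big(\frac1{N_Q}\sum_{i=1}^ng_i^2\Big)^{1/2}\longrightarrow\delta.
\]
There are finitely many cells, so $\limsup_n\sup_\Omega|g|\le\delta$. Now let $\delta\to0$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:slopes}}

The interior case is classical; compare \citet[Theorem 24.5]{rock} and \citet{seijo}. We give an argument that covers both cases.

\begin{proof}
We first check that
\begin{equation}\label{single}
\partial f_0(z)\cap C=\{\nabla f_0(z)\}\qquad\text{for all }z\in S.
\end{equation}
At an interior point the gradient is the only subgradient, and it lies in $C$ by A($C$). Suppose instead that $\nabla f_0(\Omega)=C$. Then $\nabla f_0(z)$ belongs to the left side of \eqref{single}, and any element $\beta$ of the left side equals $\nabla f_0(w)$ for some $w\in\Omega$. The convex function $h(x)=f_0(x)-f_0(z)-\beta^T(x-z)$ attains its minimum $0$ at $z$. Thus $\gamma=\nabla h(z)$ satisfies
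\[
0\le\gamma^T(x-z)\le h(x)\qquad\text{for all }x\in\Omega.
\]
Since $\nabla h(w)=0$, the point $w$ also minimizes $h$, and $h(x)=o(\|x-w\|)$ as $x\to w$ in $\Omega$. The affine function $\gamma^T(x-z)$ therefore vanishes at $w$ and has zero slope along every segment of $\Omega$ starting at $w$. So $\gamma=0$, that is, $\beta=\nabla f_0(z)$.

If $D_n(S)\not\to0$, then along a subsequence there are $z_n\in S$ and $v_n\in\partial\hat f_n(z_n)\cap C$ with $\|v_n-\nabla f_0(z_n)\|$ bounded away from zero. As $S$ and $C$ are compact, we may assume that $z_n\to z\in S$, $v_n\to v\in C$, and $\nabla f_0(z_n)\to v'\in C$, where $v\ne v'$. For each $x\in\Omega$, pass to the limit in
\[
\hat f_n(x)\ge\hat f_n(z_n)+v_n^T(x-z_n),\qquad
f_0(x)\ge f_0(z_n)+\nabla f_0(z_n)^T(x-z_n).
\]
Uniform convergence and the continuity of $f_0$ give $v,v'\in\partial f_0(z)$, contradicting \eqref{single}.
\end{proof}

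\subsection{Proof of Theorem \ref{thm:every}}

We examine the design point with the smallest coordinate sum, as \citet{liao} do for unconstrained CR following \citet{ghosal}.

\begin{proof}
Call $n\ge2$ a \emph{record} if $\eta_n=\min_{j<n}\mathbf 1^T(x_j-x_n)>0$. By A1 and A3(i), almost surely the numbers $\mathbf 1^Tx_i$ are all positive and have infimum $0$. Hence there are infinitely many records, and $x_n\to0$ along them. Given the design, the errors at the records are i.i.d.\ with mean zero and positive variance, so infinitely many of them exceed some $a>0$. By Lemma \ref{lem:values}, the residual
\[
y_n-\hat\theta_n=\varepsilon_n-\big(\hat f_n(x_n)-f_0(x_n)\big)
\]
in the fit to the first $n$ observations is then positive for infinitely many records $n$.

Take such an $n$, large enough that the ball of radius $\rho$ around $\nabla f_0(x_n)$ lies in $C$. Suppose that some solution has $\|\hat\beta_n-\nabla f_0(x_n)\|<\rho$. For small $t>0$, replace
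\[
(\hat\theta_n,\hat\beta_n)\quad\text{by}\quad(\hat\theta_n+t\eta_n,\ \hat\beta_n-t\mathbf 1).
\]
The new slope lies in $C$. The constraints in \eqref{cr} with $i<j=n$ still hold because $\theta_n$ has increased. Those with $j<i=n$ still hold because their right sides change by $t\eta_n-t\mathbf 1^T(x_j-x_n)\le0$. The positive residual shrinks and the other residuals are unchanged, which contradicts optimality.
\end{proof}

\subsection{Proof of Theorem \ref{thm:some}}

\begin{proof}
Take any solution, and let $k$ minimize $\hat\theta_i-\beta^Tx_i$ over $i\le n$. Then $\hat\theta_j\ge\hat\theta_k+\beta^T(x_j-x_k)$ for all $j$. Replacing $\hat\beta_k$ by $\beta$ therefore gives a solution, and $\|\beta-\nabla f_0(x_k)\|\ge\rho$.
\end{proof}

\subsection{Proof of Theorems \ref{thm:alcr} and \ref{thm:wrcr}}

\begin{proof}
Apply Lemma \ref{lem:values} for (i), and then Lemma \ref{lem:slopes} for (ii), with $C=C_A$ or $C=C_B$.
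\end{proof}

\end{document}
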